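\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LTSP}{\textbf{LTSP}\xspace}
\newcommand{\GS}{\texttt{GS}\xspace}
\newcommand{\FGS}{\texttt{FGS}\xspace}
\newcommand{\SDP}{\texttt{SimpleDP}\xspace}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dsum}{d_{\mathrm{sum}}}
\newcommand{\deach}{d_{\mathrm{each}}}

\title{Trading Tape Wear for Response Time\\ in the Linear Tape Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Linear Tape Scheduling Problem (\LTSP), read requests for files on a single-track tape are ordered so that the sum of their response times is minimized. Optimal schedules may cross the same part of the tape arbitrarily many times. We ask how many passes over a block are needed if response times may grow by a factor $1+\eps$. We work in the basic model, with constant speed, no penalty for reversals, arbitrary file sizes and request multiplicities, and all requests available at time zero. For the sum of the response times, $\Theta(\log(1/\eps))$ passes are sufficient and, in the worst case, necessary as $\eps\to0$, regardless of the size of the instance. If every individual response time of a given schedule must be preserved up to a factor $1+\eps$, the answer is exponentially larger, and we determine it with its leading constant: it equals $\ln(1/\eps)/\sqrt{8\eps}+O(1/\sqrt{\eps})$. With one pass, the worst-case loss is a factor of exactly~3 under both criteria. The same instances show that the algorithm \SDP of Honor\'e, Simon, and Suter, whose approximation ratio was known to lie in $[5/3,3]$, has ratio exactly~3 in this model.
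\end{abstract}

\section{Introduction}

A tape drive reads in one direction only. When it starts at the end of the tape, each requested file that it meets while rewinding poses a choice. The drive can reverse and read the file, which delays all the other pending requests, or it can leave the file for later. \citet{CV16,CV18} formalized this choice as the Linear Tape Scheduling Problem (\LTSP) and described its solutions through \emph{mini-batches}, the back-and-forth movements that interrupt the rewinding.

Mini-batches may be nested. A popular file is read at once, a longer movement later crosses it again to collect its neighbors, a still longer one collects their neighbors, and so on. This nesting is what exact algorithms have to search through. It also has a physical cost, because the medium is in contact with the head and repeated movements over one region wear that region. We therefore ask the following question:
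\begin{quote}
\emph{How many times must the head pass over the same block of the tape in order to deliver nearly the best response times?}
\end{quote}

We keep the assumptions of the original model. The tape has one track and moves at constant speed, reversals are free, and all requests are read requests released at time zero. Files may have different sizes and different numbers of requests, and our lower bounds make use of this freedom. The \emph{wear} of a schedule is the largest number of times that one block is crossed in the reading direction. The greedy strategy of \citet{CV16} has wear~1 and loses a factor of at most~3. To our knowledge, no better factor was known for any constant bound on the wear.

We show that wear $\Theta(\log(1/\eps))$ is necessary and sufficient to come within a factor $1+\eps$ of the optimal sum of response times on all instances (Theorem~\ref{thm:sum}). In other words, the worst-case relative loss with $d$ passes lies between $(4+o(1))^{-d}$ and $(1+\sqrt2-o(1))^{-d}$. We do not determine the exact base. For $d=1$, the factor~3 cannot be improved by any algorithm (Theorem~\ref{thm:one}).

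A guarantee on the sum may sacrifice a few requests. We therefore also ask how much wear is needed to imitate an arbitrary schedule so that \emph{no} response time grows by more than a factor $1+\eps$. The answer is $\ln(1/\eps)/\sqrt{8\eps}+O(1/\sqrt\eps)$ (Theorem~\ref{thm:each}). Equivalently, this is the wear with which a drive that is $1+\eps$ times faster can meet every set of deadlines on response times that the original drive can meet.

Section~\ref{sec:literature} reviews earlier work, and Section~\ref{sec:description} gives the notation and defines the two quantities under study. Section~\ref{sec:theory} contains the results and their proofs, together with a dynamic program for the best schedule of a given wear. Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:literature}

\LTSP is an asymmetric relative of the Traveling Repairman Problem on a line \citep{ACPPP86}. \citet{CV16,CV18} established the two-phase structure of its optimal solutions. They showed that the Greedy Strategy (\GS), which reads each requested file in a mini-batch of its own, is a 3-approximation, and that so is its filtered version \FGS. Their tight example for \GS is solved well by a single sweep, so it does not show that low wear is costly. \citet{CV18} also point out the recursive structure created by nested mini-batches. They discuss repeated movement over one region (``shoe-shining'') as a cause of starvation in online algorithms.

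\citet{HSS22} and, independently, \citet{CCV21} gave dynamic programs that solve \LTSP in time polynomial in the numbers of files and requests. The former also allow penalties for reversals, and the latter also treat stochastic and online variants. The result closest to our question concerns \SDP, the variant of the algorithm of \citet{HSS22} that forbids nested mini-batches before the final sweep. Those authors prove that its approximation ratio is between $5/3$ and~$3$. They also remark that minimizing the makespan reduces wear, but they do not bound the number of passes over a block.

Several of our tools have earlier sources. Proposition~\ref{prop:laminar} is the laminar structure found by \citet{CV18} and \citet[Lemma~1]{HSS22}; we repeat the argument because we must also track the wear. Proposition~\ref{prop:local} is an exchange condition in the spirit of those given for single files by \citet{CV18} and \citet{CCV21}. Rounding at a precision proportional to the current time is standard in approximation schemes for completion times \citep{Afrati99}, and meeting time constraints with a faster vehicle was studied by \citet{FW12}, among others.

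\section{Problem description}\label{sec:description}

We measure positions by their distance from the end of the tape, where the head starts. The tape is thus the interval $[0,m]$, the head starts at~$0$, and reading takes place while the head moves \emph{inward}, that is, towards~$0$. Integer \emph{boundaries} $0=y_0<y_1<\dots<y_n=m$ divide the tape into files $f_i=[y_{i-1},y_i]$, and $q(f_i)=y_i$ is the point where the reading of $f_i$ begins. The set of requests is $\R\neq\emptyset$, and $w(f)\ge0$ of them ask for file~$f$. Files with $w(f)>0$ are \emph{requested}.

A \emph{trajectory} is a finite movement of the head at unit speed, with reversals at integer positions, in which every requested file is crossed by some uninterrupted inward movement. The \emph{response time} $C(f)$ is the moment at which the first such crossing of $f$ begins. The \emph{cost} is $\sum_f w(f)C(f)$, and $\OPT$ is the minimum cost. A \emph{block} is an interval $[x-1,x]$ with $x$ an integer, and a \emph{pass} is an inward crossing of a block. The \emph{wear} of a trajectory is the largest number of passes over one block. With wear $d$, no block is crossed more than $2d+1$ times in both directions together.

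\begin{definition}[Wear needed for the sum]
$\dsum(\eps)$ is the least $d$ such that every instance has a trajectory of wear at most $d$ and cost at most $(1+\eps)\OPT$.
\end{definition}

\begin{definition}[Wear needed for each request]
$\deach(\eps)$ is the least $d$ such that, for every instance and every trajectory with response times $C$, some trajectory of wear at most $d$ has response times $C'(f)\le(1+\eps)C(f)$ for all requested files~$f$.
\end{definition}

Clearly $\dsum(\eps)\le\deach(\eps)$. It is part of our results that both are finite for every $\eps>0$.

A \emph{mini-batch} is an interval $b=[u_b,v_b]$ between two boundaries, with \emph{near end} $u_b$, \emph{far end} $v_b$, and length $|b|=v_b-u_b>0$. A \emph{schedule} is a set $\B$ of mini-batches with distinct far ends such that every requested file lies in at least one of them. The head moves outward and, on first reaching $v_b$, travels to $u_b$ and back. Mini-batches are therefore executed in increasing order of their far ends. In the terms of \citet{CV18}, the last mini-batch is Phase~2 and the others form Phase~1. The number of passes over a block is the number of mini-batches that contain it.

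Let $T(b)$ be the total length of the mini-batches executed before~$b$, so that $b$ has \emph{start time} $t(b)=v_b+2T(b)$. A requested file $f$ is \emph{served} by the first mini-batch $b$ that contains it, and
\begin{equation}\label{eq:response}
C(f)=q(f)+2D(f),\qquad\text{where } D(f)=T(b)+v_b-q(f).
\end{equation}
We call $D(f)$ the \emph{delay} of~$f$. If $f$ is served by $b$ or earlier, then $D(f)\le T(b)+v_b-q(f)$. If $f$ is served by $b$ or later, then $C(f)\ge t(b)$. We write $P(b)$ for the number of requests served by $b$ or later, and $Q(b)$ for the number served strictly later.

A schedule is \emph{laminar} if any two of its mini-batches are nested or have disjoint interiors. In a laminar schedule, the mini-batches containing a given block form a chain. Moreover, if $b\subsetneq b'$, then $b'$ contains every mini-batch executed between $b$ and~$b'$, since the far end of such a mini-batch is interior to~$b'$.

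Scaling all sizes, or all values $w(f)$, does not change the ratios that we study. We may therefore describe examples with rational data.

\section{Theoretical results and algorithms}\label{sec:theory}

\subsection{Structural results}

We first show that nothing is lost by considering only laminar schedules.

\begin{proposition}\label{prop:laminar}
Every trajectory can be replaced by a laminar schedule without increasing any response time or the number of passes over any block.
\end{proposition}
\begin{proof}
List the maximal inward movements $[u_i,v_i]$ in chronological order, and note that $u_i\le v_{i+1}$. A head that is at position $y$ after moving inward a total distance $D$ has used time $y+2D$. Hence \eqref{eq:response} holds for this list. The following changes increase neither a delay nor the number of intervals over a block.

If $v_{i+1}\le v_i$, the two intervals meet, and we replace them by their union. No file is delayed, because $v_i\le (v_i-u_i)+v_{i+1}$ and the union is no longer than the two intervals together. The inequalities $u_i\le v_{i+1}$ are preserved, so we may repeat until the far ends increase. Next, shrink each interval to the union of the files that it contains, discard it if there are none, and merge intervals whose far ends have become equal. We now have a schedule. Finally, while it has members $[u,v]$ and $[u',v']$ with $u<u'<v<v'$, replace the second by $[v,v']$; the files in $[u',v]$ are served by $[u,v]$ or earlier. The total length decreases each time, so the process ends, and its result is laminar.
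\end{proof}

Our constructions rely on two operations. The first reads some files later than planned, and the second reads some files earlier than planned.

\begin{lemma}\label{lem:ops}
Let $\B$ be a schedule.
\begin{enumerate}
\item[(a)] \emph{(Postponing.)} Suppose that $b\in\B$ contains an earlier mini-batch $e$ and all those executed between $e$ and~$b$. Delete $e$ and the mini-batches between $e$ and~$b$. The delay of a file that was served by a deleted mini-batch grows by at most $v_b-v_e$. The delay of a file that was served by $b$ or later falls by at least~$|e|$. Other delays do not change.
\item[(b)] \emph{(Chaining.)} Let $b_i=[u_i,v_i]$, $1\le i\le k$, be members of $\B$ in order of execution, and let $z\le\min_i u_i$ be a boundary. Replace them by the \emph{pieces} $[z,v_1],[v_1,v_2],\dots,[v_{k-1},v_k]$. Put $\Delta_0=0$ and
\[
\Delta_i=v_i-z-\sum_{h\le i}|b_h|\ \le\ u_i-z\qquad(1\le i\le k).
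\]
If exactly $i$ of the $b_h$ strictly precede the mini-batch that served $f$, then $D(f)$ grows by at most~$\Delta_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the new value of $T(b)$ is the old value of $T(e)$. A file served by a deleted mini-batch had delay at least $T(e)+v_e-q(f)$ and now has delay $T(e)+v_b-q(f)$. The other claims follow directly from~\eqref{eq:response}.

In (b), the set of far ends does not change. Let $f$ have been served by $b$. The total length executed before the head reaches $v_b$ changes by exactly~$\Delta_i$. Moreover, $f$ still lies in a mini-batch with far end at most $v_b$, because the first $h$ pieces cover $b_h$ for every~$h$.
\end{proof}

In an optimal schedule neither operation can be profitable. This forces the number of pending requests to fall along every chain of nested mini-batches.

\begin{proposition}\label{prop:local}
Let $b\subsetneq b'$ belong to an optimal laminar schedule, and let $a=u_b-u_{b'}$ and $c=v_{b'}-v_b$. Then
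\[
c\,P(b)\ge(c+|b|)\,P(b')\qquad\text{and}\qquad a\,Q(b)\ge(a+|b|)\,Q(b').
\]
\end{proposition}
\begin{proof}
Postponing $b$ to $b'$ changes $\sum_f w(f)D(f)$ by at most $c\,(P(b)-P(b'))-|b|P(b')$. Chaining $b$ and $b'$ with $z=u_{b'}$ has $\Delta_1=a$ and $\Delta_2=-|b|$, so it changes that sum by at most $a\,(Q(b)-Q(b'))-|b|Q(b')$. By optimality, both expressions are nonnegative.
\end{proof}

From now on, $\gamma=1+\sqrt2$.

\begin{corollary}\label{cor:chain}
If $b_1\subsetneq\dots\subsetneq b_k$ belong to an optimal laminar schedule, $k\ge2$, and $P(b_k)>0$, then
\[
\gamma^{2(k-2)}\le\frac{P(b_1)}{P(b_k)}\cdot\frac{|b_k|}{|b_1|}.
\]
\end{corollary}
\begin{proof}
Fix $i\le k-2$ and define $a$ and $c$ for the pair $b_i,b_{i+1}$. Since $Q(b_{i+1})\ge P(b_k)>0$, Proposition~\ref{prop:local} gives $a>0$. Let $g=\sqrt{ac}/|b_i|$. By Proposition~\ref{prop:local} and the Cauchy--Schwarz inequality,
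\[
\sqrt{\frac{P(b_i)Q(b_i)}{P(b_{i+1})Q(b_{i+1})}}\ge\sqrt{\Big(1+\frac{|b_i|}{c}\Big)\Big(1+\frac{|b_i|}{a}\Big)}\ge1+\frac1g .
\]
Also $|b_{i+1}|/|b_i|=1+(a+c)/|b_i|\ge1+2g$, and $(1+1/g)(1+2g)\ge3+2\sqrt2=\gamma^2$. Multiply over $i\le k-2$, and use $Q(b_1)\le P(b_1)$, $P(b_{k-1})\ge Q(b_{k-1})\ge P(b_k)$, and $|b_{k-1}|\le|b_k|$.
\end{proof}

In particular, after deleting the mini-batches that serve no request, an optimal laminar schedule has wear at most $2+\frac12\log_\gamma(|\R|m)$. The bounds below do not depend on $|\R|$ or~$m$.

\subsection{Schedules with a single pass}

\GS has wear~1 and satisfies $D(f)\le q(f)$, so its response times are at most $3q(f)$ \citep{CV16}. Every trajectory has $C(f)\ge q(f)$. Hence $\dsum(\eps)=\deach(\eps)=1$ for $\eps\ge2$. The next theorem shows that both quantities exceed~1 for $\eps<2$. It applies even if Phase~2 is not counted as a pass.

\begin{theorem}\label{thm:one}
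For every $\rho<3$, there is an instance on which every schedule whose Phase~1 mini-batches have pairwise disjoint interiors costs more than $\rho\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $k\ge2$ and $L=k^2$. For $1\le j\le k$, the tape has a \emph{large} file $[(j-1)L,jL-1]$ with $k^2$ requests and a \emph{small} file $[jL-1,jL]$ with $k^3$ requests. They are followed by an unrequested file of size $k^6$ and a final file of size~1 with one request.

Read each of the first $k-1$ small files in a mini-batch of its own, then execute $[0,kL]$, and then read the final file alone. The $j$-th small file has response time at most $jL+2k$, the large files have response times $O(k^3)$, and the final file has response time $O(k^6)$. Thus $\OPT\le k^7/2+O(k^6)$.

Now take a schedule as in the statement. Its last mini-batch has far end $m>k^6$. If this mini-batch serves a large or a small file, the cost is at least~$k^8$. Otherwise, the Phase~1 mini-batches cover $[0,kL]$ without overlaps, so $T(b)=u_b$ for each of them that contains a small file. Let such a $b$ contain exactly the small files $p,\dots,r$. Then $u_b\ge(p-1)L$ and $v_b\ge rL$, so by \eqref{eq:response} their delays sum to at least
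\[
\sum_{j=p}^r(p-1+r-j)L=\sum_{j=p}^r(j-1)L .
\]
The cost is therefore at least $k^3L\sum_{j=1}^k(3j-2)=3k^7/2-O(k^6)$. Let $k$ tend to infinity.
\end{proof}

\begin{corollary}
Without penalties for reversals, \SDP and \FGS have approximation ratio exactly~3.
\end{corollary}
\begin{proof}
Both are 3-approximations \citep{HSS22,CV18}, and both return schedules of the kind considered in Theorem~\ref{thm:one}. \citet{HSS22} measure time until the end of the reading of a file. On the instances above, this adds the same term $O(k^5)$ to every cost and does not affect the limit.
\end{proof}

\subsection{The sum of the response times}

We next show that the loss decays exponentially with the number of passes.

\begin{theorem}\label{thm:sum}
As $\eps\to0$,
\[
(1-o(1))\log_4(1/\eps)\ \le\ \dsum(\eps)\ \le\ (1+o(1))\log_{1+\sqrt2}(1/\eps).
\]
\end{theorem}

The theorem follows from Lemmas~\ref{lem:sumupper} and~\ref{lem:sumlower}. For the upper bound, Corollary~\ref{cor:chain} says that a long chain must start with a very short mini-batch or end when very few requests are pending. Both situations can be removed cheaply.

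\begin{lemma}\label{lem:sumupper}
Let $0<\eps\le1$ and $\delta=\eps/40$, and let $r^*$ be the largest integer $r$ with $r^r\le4/\delta^3$. Then $\dsum(\eps)\le\log_\gamma(2/\delta)+r^*+6$. Here $r^*=o(\log(1/\eps))$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Let $\B^*$ be an optimal laminar schedule. Throughout the proof, $P$ and $Q$ refer to~$\B^*$, and $C^*$ denotes its response times. Call $b\in\B^*$ \emph{light} if some earlier $e\in\B^*$ satisfies
\[
P(b)\,v_b^2\le\delta\,P(e)\,v_e^2 .
\]
Call a mini-batch \emph{short} if $|b|\le\delta u_b$, and \emph{deep} if $u_b\le\delta|b|$. We modify $\B^*$ in three steps.

\emph{Step 1: light mini-batches.} For $j\ge0$, let window $j$ consist of the mini-batches with far end in $(2^{j-1},2^j]$. If it has a light member, let $g_j$ be the first one. Replace $g_j$ and all later members of the window by the single mini-batch $[0,v]$, where $v$ is the largest far end in the window. We treat the windows from last to first, so exactly $P(g_j)$ requests are served by $g_j$ or later when window $j$ is treated. Each of their delays grows by at most~$2^j$, and no other delay changes.

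Let $e$ witness that $g_j$ is light. Every request counted in $P(e)$ has response time at least $v_e$ in $\B^*$, and $v_e\le2^j$. Hence
\[
P(g_j)\le\delta\,4^{1-j}P(e)v_e^2\le\delta\,4^{1-j}\sum_f w(f)\min\{C^*(f),2^j\}^2 .
\]
For every $C>0$ we have $\sum_{j\ge0}2^{-j}\min\{C,2^j\}^2\le4C$, since the terms with $2^j\le C$ and those with $2^j>C$ each sum to at most~$2C$. It follows that $\sum_j2^jP(g_j)\le16\delta\,\OPT$, and the cost is now at most $(1+32\delta)\OPT$.

\emph{Step 2: short mini-batches.} The mini-batches created in Step~1 are deep, so all short ones come from~$\B^*$. Delete every short mini-batch that is properly contained in another short one of the current schedule. Suppose that $f$ was served by a deleted $e$, and let $b$ be the surviving short mini-batch that contains~$e$. Every member of $\B^*$ between $e$ and $b$ lies in $b$, so it is short and is no longer present. The first survivor after $e$ is thus either $b$ or an earlier mini-batch created in Step~1, and in both cases it contains~$f$. Hence $D(f)$ grows by at most $v_b-v_e\le\delta u_b\le\delta q(f)$. No other delay grows, so the cost grows by a factor of at most $1+2\delta$. The surviving short mini-batches have disjoint interiors.

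\emph{Step 3: deep mini-batches.} Chain all deep mini-batches with $z=0$. If $D(f)$ grows, it grows by at most $u_b\le\delta|b|\le\delta D(f)$, where $b$ is a deep mini-batch preceding the one that served~$f$. The final cost is at most $(1+32\delta)(1+2\delta)(1+\delta)\OPT\le(1+\eps)\OPT$.

\emph{The wear.} A given block lies in at most one of the short mini-batches left by Step~2 and in at most one piece from Step~3. The other mini-batches containing it form a chain $b_1\subsetneq\dots\subsetneq b_k$ in $\B^*$, and none of them is light, short, or deep. Write $b_i=[u_i,v_i]$. Since $b_i$ is not light,
\begin{equation}\label{eq:notlight}
P(b_i)>0\quad\text{and}\quad\frac{P(b_1)}{P(b_i)}<\frac1\delta\Big(\frac{v_i}{v_1}\Big)^2\qquad(2\le i\le k).
\end{equation}
Let $j$ be the number of indices $i$ with $|b_i|\le u_1$. If $j\ge2$, then $v_j=u_j+|b_j|\le2v_1$, and $|b_j|/|b_1|<1/\delta$ because $b_1$ is not short. Corollary~\ref{cor:chain} and \eqref{eq:notlight} give $\gamma^{2(j-2)}\le4/\delta^2$. In all cases, $j\le2+\log_\gamma(2/\delta)$.

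Let $r=k-j-2$, and suppose that $r\ge1$. For the $r$ indices $j<i\le k-2$ we have $|b_i|>u_1$. By Proposition~\ref{prop:local}, the corresponding numbers $a_i=u_i-u_{i+1}$ are positive and satisfy $Q(b_i)/Q(b_{i+1})\ge u_1/a_i$. Their sum is at most $u_1$, so the inequality of arithmetic and geometric means gives
\[
r^r\le\prod_{i=j+1}^{k-2}\frac{u_1}{a_i}\le\frac{Q(b_{j+1})}{Q(b_{k-1})}\le\frac{P(b_1)}{P(b_k)} .
\]
Since $b_k$ is not deep, $v_k<(1+1/\delta)u_k\le2v_1/\delta$. Now \eqref{eq:notlight} gives $r^r\le4/\delta^3$, so $r\le r^*$. The block receives at most $k+2\le j+r^*+4$ passes.
\end{proof}

\begin{lemma}\label{lem:sumlower}
There is a constant $c>0$ such that, for every $d\ge1$, some instance has no trajectory of wear at most $d$ and cost at most $(1+c\,4^{-d}/d^2)\OPT$.
\end{lemma}
\begin{proof}
Let $k=d+1$ and $z=2+1/k$. Put $\alpha_0=0$, $\alpha_i=z^{2i}$ for $1\le i\le k$, $\beta_j=z^{2j-1}$ for $1\le j\le k+1$, and $x=\alpha_k$. For a small rational $\xi>0$, the requested files are
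\[
A_i=[x-\alpha_i,\,x-\alpha_{i-1}]\quad(1\le i\le k),\qquad M_j=[x+\beta_j-\xi,\,x+\beta_j]\quad(1\le j\le k+1).
\]
Each gap between them is one unrequested file. Let $\mu_i=\sum_{h>i}w(A_h)$ and $\nu_j=\sum_{h>j}w(M_h)$, so that $\mu_k=\nu_{k+1}=0$. The weights are determined by
\[
\mu_i=z^{-2i}\quad(0\le i<k),\qquad\nu_j=z^{1-2j}\quad(1\le j\le k),\qquad w(M_1)=3k .
\]
For fixed $k$ there are finitely many schedules, and the cost of each is continuous in~$\xi$. We compute all quantities in the limit $\xi\to0$. Let $\Gamma=\sum_iw(A_i)\alpha_{i-1}$, which is at most $k$.

Consider first a schedule in which all far ends exceed~$x$. Call a mini-batch a \emph{trip} if it serves some~$A_i$. The $h$-th of the $p$ trips is $[x-\alpha_{i_h},x+\beta_{j_h}]$ for some indices with $0=i_0<i_1<\dots<i_p=k$, and it serves the files $A_i$ with $i_{h-1}<i\le i_h$. Its length is part of the delay of every $A_i$ with $i>i_h$ and of every $M_j$ with $j>j_h$. A file $A_i$ that it serves has the further delay $\beta_{j_h}+\alpha_{i-1}$. Collecting terms,
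\begin{equation}\label{eq:trips}
\sum_fw(f)D(f)\ \ge\ \Gamma+\sum_{h=1}^p\Big(\alpha_{i_h}\mu_{i_h}+(\alpha_{i_h}+\beta_{j_h})\nu_{j_h}+\beta_{j_h}\mu_{i_{h-1}}\Big).
\end{equation}
The term $\alpha_{i_h}\mu_{i_h}$ equals~1 for $h<p$ and~0 for $h=p$. By convexity, $z^{2e+1}\ge z+e(z^3-z)$ for every integer~$e$. Therefore
\begin{align*}
(\alpha_i+\beta_j)\nu_j&\ge1+z+(i-j)(z^3-z)&&(1\le i\le k),\\
\beta_j\mu_{i'}=z^{2(j-i'-1)+1}&\ge z+(j-i'-1)(z^3-z)&&(0\le i'<k).
\end{align*}
In the first line, the left side equals $1+z^{2(i-j)+1}$ if $j\le k$. If $j=k+1$, it is zero, while the right side is at most $1+2z-z^3<0$. When we substitute these bounds in~\eqref{eq:trips}, the indices $j_h$ cancel, and we obtain
\begin{align*}
\sum_fw(f)D(f)&\ge\Gamma-1+p(2+2z)+(k-p)(z^3-z)\\
&=\Lambda+(k-p)(z-2)(z+1)^2,\qquad\text{where }\Lambda=\Gamma-1+k(2+2z)\le8k .
\end{align*}
All these inequalities are tight for the schedule formed by the $k$ trips $[x-\alpha_i,x+\beta_i]$ and the mini-batch~$M_{k+1}$, so its weighted delay is~$\Lambda$. Every trip contains $A_1$. Hence wear at most $d$ forces $p\le k-1$ and a weighted delay of at least $\Lambda+9/k$.

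If instead some far end is at most $x$, then that mini-batch contains some $A_i$ and has length greater than~4. The weighted delay of $M_1$ alone is then at least $12k\ge\Lambda+9/k$.

By Proposition~\ref{prop:laminar}, for small enough $\xi$ every trajectory of wear at most $d$ costs more than $\OPT+17/k$. Finally, the total weight is $O(k)$, and $m=O(z^{2k})=O(4^k)$ because $(1+1/(2k))^{2k}<3$. Thus $\OPT=O(k4^k)$, and the lemma follows.
\end{proof}

\subsubsection*{Computing a schedule of bounded wear}

The guarantee of Lemma~\ref{lem:sumupper} can be attained efficiently. It suffices to add a counter of passes to a recursion of the kind used by \citet{HSS22} and \citet{CCV21}.

\begin{proposition}
For every $d\ge1$, a trajectory of minimum cost among those of wear at most $d$ can be found with $O(d\,n^3|\R|)$ arithmetic operations.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:laminar}, we may search among laminar schedules. If $b(f)$ is the mini-batch that serves $f$, then
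\[
\sum_fw(f)D(f)=\sum_b|b|\,Q(b)+\sum_fw(f)\,(v_{b(f)}-q(f)).
\]
Let $E(i,j,p,h)$ be the least contribution to this expression from the files $f_i,\dots,f_{j-1}$ and from a laminar family of mini-batches in $[y_{i-1},y_{j-1}]$ with wear at most~$h$. Here $p$ requests for files before $f_i$ remain pending throughout, and the files that the family does not cover are served by a mini-batch with far end~$y_j$. Either $f_i$ is not covered, or it lies in a maximal mini-batch $[y_{i-1},y_r]$. With $W_r=\sum_{s>r}w(f_s)$ and $E(j,j,p,h)=0$, the value $E(i,j,p,h)$ is therefore the smaller of
\begin{gather*}
w(f_i)(y_j-y_i)+E(i+1,j,p+w(f_i),h)\qquad\text{and}\\
\min_{i\le r<j}\big\{E(i,r,p,h-1)+(y_r-y_{i-1})(p+W_r)+E(r+1,j,p,h)\big\}.
\end{gather*}
The second option requires $h\ge1$. For $j=n+1$ there is no enclosing mini-batch, so the first option requires $w(f_i)=0$ and its first term is zero. The minimum weighted delay is $E(1,n+1,0,d)$. There are $O(d\,n^2|\R|)$ reachable states, each with $O(n)$ options.
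\end{proof}

\subsection{Individual response times}

Step~1 of Lemma~\ref{lem:sumupper} may delay a small fraction of the requests by a large amount. If this is not allowed, many more passes are needed.

\begin{theorem}\label{thm:each}
As $\eps\to0$,
\[
\deach(\eps)=\frac{\ln(1/\eps)}{\sqrt{8\eps}}+O\Big(\frac1{\sqrt\eps}\Big).
\]
\end{theorem}

The two bounds are Lemmas~\ref{lem:eachlower} and~\ref{lem:eachupper}, in which $\eps$ is assumed to be sufficiently small. Both come from chains in which each mini-batch extends the previous one, at each end, by about $\eps/2$ times the current time.

\begin{lemma}\label{lem:eachlower}
$\deach(\eps)\ge\ln(1/\eps)/\sqrt{8\eps}-O(1/\sqrt\eps)$.
\end{lemma}
\begin{proof}
Choose a rational $\omega$ between $\sqrt{2\eps}+2\eps$ and $\sqrt{2\eps}+3\eps$, and let
\[
\lambda=1+\omega,\qquad\kappa=\frac{\omega^2}{4+\omega},\qquad s_i=\kappa\lambda^i,\qquad k=\Big\lfloor\frac{\ln(4/\omega)}{\ln\lambda}\Big\rfloor .
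\]
Then $k\ge\ln(1/\eps)/\sqrt{8\eps}-O(1/\sqrt\eps)$. We also have $2\kappa\ge\eps\lambda$, since $2\omega^2\ge4\eps+8\eps\sqrt{2\eps}$ whereas $\eps(4+\omega)(1+\omega)=4\eps+5\eps\sqrt{2\eps}+O(\eps^2)$.

Start with the file $A_0=Z_0=[1-s_0,1]$. For $i=1,\dots,k-1$, attach a file $A_i$ on the near side and a file $Z_i$ on the far side of the files already placed, both of size~$s_i$. There is room for this, because $\sum_{i<k}s_i<\kappa\lambda^k/\omega<\omega\lambda^k/4\le1$. Each of these files has one request. One unrequested file fills the space next to~$0$, and the tape ends with~$Z_{k-1}$.

Let $b_i=[u_i,v_i]$ extend from $A_i$ to $Z_i$, and consider the schedule $\B=\{b_0,\dots,b_{k-1}\}$, with start times $t_i=t(b_i)$. We have $t_0=1$ and $|b_i|<2\kappa\lambda^{i+1}/\omega$, so
\[
t_{i+1}-t_i=2|b_i|+s_{i+1}<\kappa\lambda^{i+1}(4/\omega+1)=\lambda^{i+2}-\lambda^{i+1}.
\]
By induction $t_i<\lambda^{i+1}$, and hence $\eps t_i<2s_i$. Moreover, $C(Z_i)=t_i$, and $C(A_i)\le t_{i+1}$ for $i<k-1$. If a schedule $\B'$ has response times at most $1+\eps$ times those of $\B$, its delays $D'$ therefore satisfy
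\begin{equation}\label{eq:rigid}
D'(Z_i)<T(b_i)+s_i\quad(i\le k-1),\qquad D'(A_i)<D(A_i)+s_{i+1}\quad(i<k-1),
\end{equation}
where $T$ and $D$ refer to~$\B$.

We show by induction that $\B'$ has a mini-batch $e_i\supseteq b_i$ with far end $v_i$, and that $e_i=b_i$ if $i<k-1$. Assume that $b_0,\dots,b_{i-1}\in\B'$. By the bound on $D'(Z_i)$, the other mini-batches of $\B'$ with far end below $v_i$ have total length less than~$s_i$. None of them can contain $A_i$, so $A_i$ is served by a mini-batch $e_i$ with far end at least~$v_i$. A larger far end is possible only for $i<k-1$. It would be at least $v_i+s_{i+1}$ and would violate the bound on $D'(A_i)$. Thus $e_i$ has far end $v_i$ and contains~$b_i$. If $i<k-1$ and $e_i\ne b_i$, then $e_i$ also contains $A_{i+1}$, and $D'(Z_{i+1})\ge T(b_{i+1})+s_{i+1}$, contrary to~\eqref{eq:rigid}.

The $k$ mini-batches $e_i$ all contain $A_0$, so $\B'$ has wear at least~$k$. Proposition~\ref{prop:laminar} extends the conclusion to all trajectories.
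\end{proof}

\begin{lemma}\label{lem:eachupper}
$\deach(\eps)\le\ln(1/\eps)/\sqrt{8\eps}+O(1/\sqrt\eps)$.
\end{lemma}
\begin{proof}
Let $K=\eps^{-1/5}$ and $\eta=\eps/K$. By Proposition~\ref{prop:laminar}, we may start from a laminar schedule. Two preparatory steps each lose a factor $1+2\eta$, and the main step loses a factor $1+\eps$. Within each step, times refer to the schedule at the beginning of that step unless stated otherwise.

\emph{Step 1: limiting the duration of chains.} Select the mini-batches $b$ with $u_b\le\eta\,t(b)$, and chain them with $z=0$. By Lemma~\ref{lem:ops}(b), every response time grows by a factor of at most $1+2\eta$. The same holds for the start time of every unselected mini-batch $e$, because $T(e)$ changes by some $\Delta_i\le\eta\,t(e)$.

A mini-batch that contains a selected one is itself selected. By laminarity, no far end of a selected mini-batch is then interior to an unselected one. Hence the new schedule is laminar, and the pieces are maximal in it. Since $1+2\eta\le2$, the new schedule satisfies
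\begin{equation}\label{eq:P1}
t(b)\le2u_b/\eta\quad\text{for every $b$ that is properly contained in another mini-batch.}
\end{equation}

\emph{Step 2: separating nested mini-batches.} Partition the schedule into \emph{cells} as follows. If $e$ is the first mini-batch not yet assigned, its cell consists of all mini-batches with far end in $[v_e,v_e+\eta\,t(e)]$. Delete every mini-batch that is properly contained in another member of its cell. Suppose that $f$ was served by a deleted member of the cell of~$e$. By laminarity, the next survivor belongs to this cell and contains~$f$. Thus $D(f)$ grows by at most $\eta\,t(e)\le\eta\,C(f)$. No other delay grows, and no start time grows, so \eqref{eq:P1} remains true.

Call the resulting laminar schedule~$\B$. Any three members $b\subsetneq b'\subsetneq b''$ of $\B$ come from different cells. If $e$ started the cell of $b'$, then $v_b<v_e$ and $v_{b''}>v_e+\eta\,t(e)$. Therefore, with start times taken in $\B$,
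\begin{equation}\label{eq:P2}
|b''|-|b|>\eta\,t(b)\quad\text{whenever } b\subsetneq b'\subsetneq b''.
\end{equation}
All start times in the rest of the proof refer to~$\B$.

\emph{Step 3: grouping.} Call $b\in\B$ \emph{long} if $|b|\ge K\eps\,t(b)$. We form \emph{groups} of consecutive mini-batches until every long one belongs to a group. Let $b_0$ be the first long mini-batch not yet in a group, and let $t=t(b_0)$. Let $b_0\subsetneq b_1\subsetneq\cdots$ be the members of $\B$ that contain $b_0$, with $b_i=[u_i,v_i]$. Define
\[
j=\max\{i: v_i\le v_0+\eps t/2\},\qquad
l=\max\{i: v_i\le v_0+K\eps t\ \text{ and }\ u_i\ge u_j-\eps t/2\},
\]
so that $l\ge j$. The group consists of all mini-batches executed from $b_0$ through~$b_l$, and we call $b_0,\dots,b_l$ its \emph{spine}. By laminarity, a member outside the spine lies in $[v_0,v_l)$, so it is not long.

Treat the groups from last to first. In each, postpone $b_0$ to $b_j$ if $j>0$, and then chain $b_j,\dots,b_l$ with $z=u_l$. By Lemma~\ref{lem:ops}, the first operation delays only the files served by the deleted mini-batches, by at most $v_j-v_0\le\eps t/2$. These files are then served by $b_j$, so the second operation does not delay them. The second operation delays the files served by later members of the group by at most $u_j-u_l\le\eps t/2$. It does not delay files served after the group, since its last value of $\Delta$ is at most $u_l-z=0$. A file $f$ is thus delayed only by the group that served it in~$\B$, and for that group $t\le C(f)$. Hence response times grow by a factor of at most $1+\eps$.

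\emph{The wear.} Fix a block $X=[x-1,x]$. Every pass over $X$ in the final schedule comes either from a member of $\B$ that is not long or from a piece created in Step~3. A group contributes at most one such piece, and only if its spine has a member containing~$X$. By \eqref{eq:P1}, all members of $\B$ containing $X$, except possibly the outermost, have start times in $[x,2x/\eta]$.

Cover $[x,2x/\eta]$ by $O(\log(1/\eps))$ intervals of the form $[\tau,2\tau)$. Consider the members of $\B$ that contain $X$, are not long, and start in one such interval. Their lengths are below $2K\eps\tau$, and by \eqref{eq:P2} they grow by more than $\eta\tau$ every two steps. There are at most $4K^2+2$ of them. In total, mini-batches that are not long contribute $O(K^2\log(1/\eps))=O(1/\sqrt\eps)$ passes.

Now let $G_1,\dots,G_k$ be the groups, in order, whose spines have a member containing $X$, and let $R_h$ be the first such member of the spine of~$G_h$. Then $R_1\subsetneq\dots\subsetneq R_k$. Write $t_h=t(R_h)$. Call an index $h<k$ \emph{large} if $|R_{h+1}|-|R_h|\ge K\eps t_h$. Call it \emph{balanced} if $R_{h+1}$ extends $R_h$ by at least $\eps t_h/2$ at each of its two ends. For $h<k$, and in the notation of Step~3 for $G_h$, there are two cases.
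\begin{itemize}
\item If $R_h=b_0$, then $R_{h+1}=b_i$ for some $i>l\ge j$. Hence $v_i>v_0+\eps t_h/2$, and either $v_i>v_0+K\eps t_h$ or $u_i<u_0-\eps t_h/2$. So $h$ is large or balanced.
\item If $R_h\ne b_0$ and $h\ge2$, then $b_0$ is executed after $R_{h-1}$ and does not contain $X$, so $b_0$ and $R_{h-1}$ have disjoint interiors. Both lie in $R_h$, and $|b_0|\ge K\eps\,t(b_0)\ge K\eps t_{h-1}$. So $h-1$ is large.
\end{itemize}
It follows that
\begin{equation}\label{eq:count}
k\le2+\#\{\text{balanced indices}\}+2\,\#\{\text{large indices}\}.
\end{equation}

To count these indices, let $0<\kappa\le1/2$, and let $h_1<h_2<\cdots$ be the indices with $|R_{h+1}|-|R_h|\ge\kappa t_h$. The numbers $\sigma_i=|R_{h_i}|$ and $\tau_i=t_{h_i}$ satisfy
\[
\sigma_1\ge0,\qquad\tau_1\ge x,\qquad\sigma_{i+1}\ge\sigma_i+\kappa\tau_i,\qquad\tau_{i+1}\ge\tau_i+2\sigma_i .
\]
The coefficients are nonnegative, so these numbers dominate the solution obtained with equalities. With $\omega=\sqrt{2\kappa}\le1$, this gives
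\[
\tau_i\ge\frac x2\big((1+\omega)^{i-1}+(1-\omega)^{i-1}\big)\ge\frac x2(1+\omega)^{i-1}.
\]
For $M\ge1$, the number of these indices with $t_h\le Mx$ is therefore at most
\begin{equation}\label{eq:growth}
1+\frac{\ln(2M)}{\ln(1+\sqrt{2\kappa})}.
\end{equation}
Taking $\kappa=K\eps$ and $M=2/\eta$ shows that there are $O(\eps^{-2/5}\log(1/\eps))=O(1/\sqrt\eps)$ large indices. Taking $\kappa=\eps$ and $M=1/\sqrt\eps$ in \eqref{eq:growth} shows that at most $\ln(1/\eps)/\sqrt{8\eps}+O(1/\sqrt\eps)$ balanced indices have $t_h\le x/\sqrt\eps$. Each remaining balanced index moves the near end by more than $x\sqrt\eps/2$. All these near ends lie in $[0,x]$, so there are at most $2/\sqrt\eps$ such indices. By \eqref{eq:count}, the wear is at most $\ln(1/\eps)/\sqrt{8\eps}+O(1/\sqrt\eps)$.

The three steps together lose a factor $(1+2\eta)^2(1+\eps)\le1+\eps+5\eps^{6/5}$. Running them with $\eps-5\eps^{6/5}$ in place of $\eps$ gives a factor of at most $1+\eps$. This changes the leading term of the wear by $O(\eps^{-3/10}\log(1/\eps))$, which the error term absorbs.
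\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied how often the head must pass over a block in order to deliver good response times in the basic model of \LTSP. A single pass costs a factor of exactly~3 in the worst case. A factor $1+\eps$ on the sum of the response times takes $\Theta(\log(1/\eps))$ passes, and the same factor on every response time takes $(1+o(1))\ln(1/\eps)/\sqrt{8\eps}$ passes. None of these bounds depends on the number of files, the number of requests, or the length of the tape.

The leading constant for the sum remains open. Our bounds place $\dsum(\eps)/\log_2(1/\eps)$ asymptotically between $0.5$ and $0.787$. We also do not know the exact loss with two passes, which may be the most relevant case in practice. Our results concern the worst case, and we have not measured the trade-off on real workloads. Release times and serpentine tapes, on which different tracks share the same stretch of the medium, are natural settings in which to ask the same question.

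\end{document}
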